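\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bfe}{\mathbf e}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\rn}{rn}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Solving linear systems and indefinite least squares problems
at a cost governed by componentwise condition numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
Componentwise condition numbers can be exponentially smaller than normwise
ones. We prove that they bound the cost of solving a problem, and not only
its sensitivity. Our algorithms are randomized and are analyzed in exact
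arithmetic. They receive an upper bound $\kappa$ for the componentwise
condition number and an upper bound $R$ for the logarithmic range of the
entries of the matrix and the solution, whose components are assumed nonzero.
A consistent system of full column rank with $\nu$ nonzero coefficients is
solved to relative accuracy $\delta$ in every component in
$\Ot(\nu\kappa^4(R+\log\delta^{-1}))$ operations. This includes indefinite
least squares problems with zero residual, with the condition number of Diao
and Zhou. For square systems we also obtain the bound
$\Ot(\nu\kappa(R^4+\log\delta^{-1}))$. Both bounds extend to indefinite least
squares problems with nonzero residual when $\kappa$ bounds a componentwise
condition number of the augmented system. No sign pattern, factorization or
suitable scaling is assumed. Our main tool also gives, for any consistent
system with a known bound on a solution, a Gaussian vector that satisfies the
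Oettli--Prager inequality in expectation, up to an exponentially small
absolute term, at a cost that involves no condition number.
\end{quote}

{\small {\bf Keywords:} Indefinite least squares; componentwise condition
number; componentwise backward error; diagonal scaling; iterative method;
randomized algorithm.}

\section{Introduction}

Given $A\in\R^{m\times n}$, $b\in\R^m$ and
$\Sigma_{pq}=\diag(I_p,-I_q)$ with $p+q=m$, consider the indefinite least
squares (ILS) problem
\begin{equation}\label{eq:ils}
 \mbox{ILS}:\qquad \min_x\,(b-Ax)^\top\Sigma_{pq}(b-Ax).
\end{equation}
We take $A^\top\Sigma_{pq}A$ to be positive definite. The solution and the
residual are then
\[
 x=Wb,\qquad r=b-Ax,\qquad\mbox{where}\quad
 W=(A^\top\Sigma_{pq}A)^{-1}A^\top\Sigma_{pq}.
\]
Ordinary least squares problems and square linear systems are special cases.
Direct methods for \eqref{eq:ils} are given in \cite{BHP,CGS}, and conjugate
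gradient methods in \cite{LiuLi}. The standard convergence bounds for the
latter depend on a normwise condition number.

Normwise condition numbers can be very pessimistic for sparse or graded data.
This observation led to componentwise perturbation theory
\cite{BG,Bjorck,CDW,Skeel}. For ILS, Diao and Zhou \cite{DZ} showed that
relative perturbations of size $\epsilon$ in the entries of $A$ and $b$ change
$x_i$, in the worst case and to first order, by $\epsilon\gamma_i$, where
\begin{equation}\label{eq:gamma}
 \gamma=\sum_{j=1}^n\left|(A^\top\Sigma_{pq}A)^{-1}
 \bigl(e_j(\Sigma_{pq}r)^\top-x_jA^\top\Sigma_{pq}\bigr)\right|\,|A(:,j)|
 +|W|\,|b| .
\end{equation}
The componentwise condition number of $x$ is
$\kappa_c=\max_i\gamma_i/|x_i|$, and the mixed and componentwise condition
numbers of selected components are also read off from $\gamma$. They estimate
these numbers by a power method that reuses the QR-Cholesky factors.

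This leaves a basic question. If a large sparse problem is componentwise well
conditioned, can it be solved, and its condition estimated, at a cost close to
that of reading the data? The obstacle is a circularity. A small componentwise
condition number means that the matrix becomes well conditioned after its rows
and columns are scaled, but the column scaling is $|x|$, the modulus of the
unknown solution. Bauer's optimal scaling \cite{Bauer} similarly requires the
inverse matrix. Equilibration does not remove the difficulty, as
Section~\ref{sec:ex} shows.

Several neighboring problems have been solved. When a good scaling is known,
one can use a Krylov method or Sherman's method for $\infty$-norm regression
\cite{Sherman}. Jambulapati et al.\ \cite{JLMSST} compute nearly optimal
symmetric scalings of positive definite matrices, and row scalings of tall
matrices, in time nearly linear in the number of nonzeros and polynomial in
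the optimal condition number. Their work is the closest to ours, but it does
not treat independent row and column scalings. Those have been computed by
semidefinite programming \cite{QGHYZ} and by descent methods applied to a
condition number \cite{DET}, whose gradient involves the inverse. Fast solvers
are known for M-matrices \cite{AJSS}, and entrywise accurate ones for
symmetric diagonally dominant M-matrices \cite{FGY}; both rely on the sign
pattern. Condition-independent convergence of the \emph{normwise} backward
error is studied in \cite{DNR}. We know of no earlier method for general
matrices whose cost is nearly linear in the number of nonzeros, polynomial in
a componentwise condition number, and polylogarithmic in the dynamic range.

Our first aim is to provide such methods. Let $\nu$ be the size of the sparse
data, let $R$ bound the logarithmic range of the entries of the matrix and the
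solution, and let $\kappa$ bound the componentwise condition number. We obtain
relative accuracy $\delta$ in every component in
\[
 \Ot\bigl(\nu\kappa^4(R+\log\delta^{-1})\bigr)
 \qquad\mbox{or}\qquad
 \Ot\bigl(\nu\kappa(R^4+\log\delta^{-1})\bigr)
\]
operations of exact arithmetic, with high probability. The first bound holds
for consistent systems of full column rank, however many equations they have.
For ILS with $r=0$ it holds with $\kappa=\kappa_c$. The second holds for square
systems. It is linear in $\kappa$, like the usual bound for conjugate gradients
on the normal equations when the scaling is supplied in advance. For ILS with
$r\ne0$ both bounds apply to the augmented system, whose condition number also
measures the sensitivity of $r$ and can be larger than $\kappa_c$. The second
method then estimates $\gamma$ to any prescribed relative accuracy without a
factorization.

Our second aim is to see what is possible with no assumption on conditioning.
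The first method returns componentwise error bounds that remain valid when the
supplied $\kappa$ is wrong. Its main step also yields a random vector that
satisfies the Oettli--Prager inequality \cite{OP} in expectation, up to a small
absolute term.

Section~\ref{sec:back} constructs this step and proves the backward error
result. Section~\ref{sec:cond} derives the two solvers and applies them to ILS
and to condition estimation. Section~\ref{sec:ex} gives an example, and
Section~\ref{sec:con} discusses the limitations of the results.

\section{Componentwise backward error without conditioning assumptions}
\label{sec:back}

We work with a general matrix $C\in\R^{M\times N}$, and let $\nu$ be $M+N$ plus
the number of its nonzero entries. Absolute values and inequalities are
entrywise. We write $\bfe$ for a vector of ones, $D_v=\diag(v)$, and
$D_v^\dagger$ for the pseudoinverse of $D_v$. Exact arithmetic operations,
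comparisons, elementary functions and Gaussian samples have unit cost. The
failure probability is $\eta\in(0,1/2)$, and $\Ot(X)$ means $O(X)$ times a
fixed power of $\log(X/\eta)$.

For a matrix $Z$, let $\rn(Z)$ be the vector of the $2$-norms of its rows.
The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:rn}
 \rn(FZ)\le|F|\rn(Z),\qquad |Za|\le\|a\|_2\rn(Z).
\end{equation}

We use two Gaussian estimates; see \cite[Chapter 2]{Wainwright}. First, let
$\Omega$ have $k_0$ columns and independent $\mathcal N(0,1/k_0)$ entries. For
$0<\zeta<1$, each entry of $\rn(Z\Omega)^2$ approximates that of $\rn(Z)^2$
with relative error at most $\zeta$, except with probability
$2e^{-k_0\zeta^2/8}$. In particular, logarithmically many products with $Z$
give a vector between $\rn(Z)$ and $2\rn(Z)$. Every such estimate below uses
fresh random numbers.

Second, a standard normal $g$ satisfies $\E e^{s(g^2-1)}\le e^{2s^2}$ for
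$|s|\le1/4$. Let $\xi$ be a product of two centered, jointly Gaussian variables
whose standard deviations have product at most $\beta$. Then $\xi$ is
distributed as $\alpha_1g_1^2-\alpha_2g_2^2$, with $g_1,g_2$ independent
standard normals, $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2\le\beta$. Hence
\begin{equation}\label{eq:mgf}
 \E e^{\lambda(\xi-\E\xi)}\le e^{2\lambda^2\beta^2}
 \qquad\mbox{if }|\lambda|\beta\le1/4 .
\end{equation}

Suppose that $Cz=c$ and that the error of an approximation $\hat z$ has the
form $z-\hat z=Za$ with $\|a\|_2\le1$. Any linear correction
\begin{equation}\label{eq:update}
 \hat z\leftarrow\hat z+G(c-C\hat z),\qquad Z\leftarrow(I-GC)Z
\end{equation}
preserves this relation, with the same $a$. Thus $\rn(Z)$ always bounds the
error. Propagating an ellipsoid in place of a box is a familiar remedy for
overestimation in interval analysis \cite{Neumaier}. The next lemma chooses $G$
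so that the residual becomes small in \emph{every} equation, over the whole
ellipsoid. Its proof uses Blackwell's approachability argument
\cite{Blackwell} with exponential weights.

\begin{lemma}\label{lem:filter}
Let $0<\epsilon\le1$, and suppose that a product with $Z\in\R^{N\times N}$
costs $\tau$ operations. In $\Ot(\epsilon^{-2}\tau+\epsilon^{-4}\nu)$
operations one can construct a linear map $G:\R^M\to\R^N$ such that, with
probability at least $1-\eta$,
\begin{equation}\label{eq:filter}
 \rn\bigl(C(I-GC)Z\bigr)\le\epsilon\,|C|\rn(Z).
\end{equation}
A product with $G$ costs $O(\epsilon^{-2}\nu\log(M/\eta))$ operations.
\end{lemma}

\begin{proof}
Set
\[
 \ell=\log(4M/\eta),\qquad T=\lceil16000\,\ell\epsilon^{-2}\rceil,\qquad
 \Lambda=\epsilon T/2,\qquad \lambda=4\ell/\Lambda^2 .
\]
Estimate a vector $v$ with $\rn(Z)\le v\le2\rn(Z)$, and put
\[
 g=|C|v,\qquad \widetilde C=D_g^\dagger CD_v,\qquad
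 \widetilde Z=D_v^\dagger Z .
\]
We condition on a correct estimate $v$. Then, even if $v$ or $g$ has zero
entries,
\[
 |\widetilde C|\bfe\le\bfe,\qquad \rn(\widetilde Z)\le\bfe,\qquad
 Z=D_v\widetilde Z,\qquad CD_v=D_g\widetilde C .
\]

\emph{Construction.} The map $G$ is specified by nonnegative vectors
$w_t\in\R^M$ and $h_t\in\R^N$, $1\le t\le T$. For $f\in\R^M$, let $s_0=0$ and
\begin{equation}\label{eq:rec}
 y_t=D_{h_t}^\dagger\widetilde C^\top D_{w_t}s_{t-1},\qquad
 s_t=s_{t-1}+D_g^\dagger f-\widetilde Cy_t,\qquad
 Gf=\frac1TD_v\sum_{t=1}^Ty_t .
\end{equation}
This is linear in $f$ and costs $O(T\nu)$ operations. Let $Y_t$ and $S_t$ be
the matrices obtained from \eqref{eq:rec} when $f$ runs through the columns of
$CZ$. They are never formed. They satisfy
\begin{equation}\label{eq:S}
 \Delta_t:=S_t-S_{t-1}=\widetilde C(\widetilde Z-Y_t),\qquad
 C(I-GC)Z=D_gS_T/T .
\end{equation}

The vectors are chosen in order. Starting with $\mu_0=0\in\R^M$, step $t$ is
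as follows.
\begin{enumerate}
\item Put $w_{t,i}=\exp(\lambda\mu_{t-1,i})$.
\item For $H_t=\widetilde C^\top D_{w_t}S_{t-1}$, estimate $h_t$ with
      $\frac12\rn(H_t)\le h_t\le\rn(H_t)$.
\item Draw a new standard Gaussian vector $\omega_t$ and put
      $\mu_t=\mu_{t-1}+\xi_t$, where
      $\xi_{t,i}=(S_t\omega_t)_i^2-(S_{t-1}\omega_t)_i^2$.
\end{enumerate}
Each product required here is evaluated by \eqref{eq:rec}, using only vectors
already chosen, at cost $\tau+O(T\nu)$. With $O(\log(NT/\eta))$ products per
estimate, the estimates $v,h_1,\dots,h_T$ are all correct except with
probability $\eta/2$. This gives the stated cost.

\emph{One step.} Subscripts $i$ and $j$ on a matrix denote its rows. If $h_t$
is correct, then $\rn(Y_t)\le2\bfe$ and $\rn(\Delta_t)\le3\bfe$. Moreover,
\[
 \sum_iw_{t,i}\langle S_{t-1,i},\Delta_{t,i}\rangle
 =\sum_j\langle H_{t,j},\widetilde Z_j-Y_{t,j}\rangle
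 \le\sum_{j:\,H_{t,j}\ne0}
 \left(\|H_{t,j}\|_2-\frac{\|H_{t,j}\|_2^2}{h_{t,j}}\right)\le0 .
\]
Therefore the numbers $d_i=\|S_{t,i}\|_2^2-\|S_{t-1,i}\|_2^2$ satisfy
\begin{equation}\label{eq:drift}
 \sum_iw_{t,i}d_i\le9\sum_iw_{t,i}.
\end{equation}

Call step $t$ \emph{regular} if $h_1,\dots,h_t$ are correct and
$\rn(S_{t'})\le\Lambda\bfe$ for all $t'<t$. This is decided before $\omega_t$
is drawn. At a regular step,
\[
 \xi_{t,i}=(\Delta_t\omega_t)_i\,\bigl((S_t+S_{t-1})\omega_t\bigr)_i
\]
has conditional mean $d_i$. The standard deviations of its two factors have
product at most $3(2\Lambda+3)\le\beta:=9\Lambda$. Also $|d_i|\le\beta$, and
$\lambda\beta=36\ell/\Lambda\le1/4$.

\emph{All steps.} For the analysis only, freeze $S_t$ and $\mu_t$ at their
values after the last regular step, and define
\[
 \Phi_t=\sum_ie^{\lambda\mu_{t,i}},\qquad
 \Psi_t=\sum_ie^{\lambda(\|S_{t,i}\|_2^2-\mu_{t,i})}.
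\]
Let $\E_t$ be the expectation over $\omega_t$. At a regular step,
\eqref{eq:mgf}, \eqref{eq:drift} and
$e^{\lambda d_i}\le1+\lambda d_i+\lambda^2\beta^2$ give
\[
 \E_t\Phi_t\le e^{2\lambda^2\beta^2}\sum_iw_{t,i}e^{\lambda d_i}
 \le e^{9\lambda+3\lambda^2\beta^2}\Phi_{t-1},\qquad
 \E_t\Psi_t\le e^{2\lambda^2\beta^2}\Psi_{t-1}.
\]
At other steps neither quantity changes. Since $\ell\ge1$ and
$\Lambda^2\ge4000\,\ell T$,
\[
 T(9\lambda+3\lambda^2\beta^2)=(36\ell+3888\ell^2)T/\Lambda^2\le\ell .
\]
Thus $\E\Phi_T$ and $\E\Psi_T$ are at most $Me^\ell$. By Markov's inequality,
$\Phi_T$ and $\Psi_T$ are both smaller than $e^{2\ell}$ except with probability
$2Me^{-\ell}=\eta/2$. In that case $\lambda\|S_{T,i}\|_2^2<4\ell$ for all $i$,
so every row of the frozen matrix has norm less than $\Lambda$.

If the estimates are correct as well, no freezing can have occurred, because it
would have left a row of norm greater than $\Lambda$. By \eqref{eq:S},
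\[
 \rn\bigl(C(I-GC)Z\bigr)\le\frac{\Lambda}{T}\,g
 =\frac\epsilon2|C|v\le\epsilon|C|\rn(Z). \qedhere
\]
\end{proof}

By the theorem of Oettli and Prager \cite{OP}, a vector $y$ solves
$(C+\Delta C)y=c$ for some $|\Delta C|\le\epsilon|C|$ exactly when
$|c-Cy|\le\epsilon|C||y|$. Repeated use of the lemma gives this inequality in
expectation, up to an absolute term, for matrices of any shape, rank and
condition.

\begin{theorem}\label{thm:back}
Let $0<\epsilon\le1$, an integer $k\ge1$ and $\varrho>0$ be given, and suppose
that $Cz=c$ has a solution with $\|z\|_2\le\varrho$. In
$\Ot(\nu\epsilon^{-4}k^2)$ operations one can construct a Gaussian distribution
on $\R^N$ and draw a sample $y$ from it. With probability at least $1-\eta$
over the construction, the distribution satisfies
\[
 \E|c-Cy|\le\epsilon\,|C|\,\E|y|+2^{-k}\varrho\,|C|\bfe .
\]
\end{theorem}

\begin{proof}
Start with $\hat z_0=0$ and $Z_0=\varrho I$. Apply \eqref{eq:update} $k$ times,
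each time with the map of Lemma~\ref{lem:filter} for the current $Z$, accuracy
$\epsilon/4$ and failure probability $\eta/k$. Call the results $\hat z_t$ and
$Z_t$, and put $v_t=\rn(Z_t)$. A product with $Z_t$ costs
$\Ot(\nu\epsilon^{-2}k)$, which gives the cost bound. Define
\[
 y=\hat z_k+\sum_{t=0}^k2^{t-k}Z_t\omega_t ,
\]
with new independent standard Gaussian vectors $\omega_t$. The standard
deviation of $y_j$ is $\varsigma_j=(\sum_t4^{t-k}v_{t,j}^2)^{1/2}$.

Since $z-\hat z_k=Z_ka$ with $\|a\|_2\le1$, we have
$|c-C\hat z_k|\le\rn(CZ_k)$. By \eqref{eq:filter} and then Minkowski's
inequality,
\begin{align*}
 \E(c-Cy)_i^2
 &\le4^{-k}\rn(CZ_0)_i^2+2\sum_{t=1}^k4^{t-k}\rn(CZ_t)_i^2\\
 &\le4^{-k}\varrho^2(|C|\bfe)_i^2
   +\frac{\epsilon^2}2\sum_{t=0}^{k-1}4^{t-k}(|C|v_t)_i^2
 \le4^{-k}\varrho^2(|C|\bfe)_i^2+\frac{\epsilon^2}2(|C|\varsigma)_i^2 .
\end{align*}
A Gaussian variable with any mean satisfies
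$\varsigma_j\le\sqrt{\pi/2}\,\E|y_j|$. Taking square roots proves the claim,
because $\sqrt\pi/2<1$.
\end{proof}

The theorem controls all equations in expectation. It does not bound the
backward error of an individual sample.

\section{Condition numbers and the cost of solving ILS}\label{sec:cond}

For a positive vector $u$, let $\|y\|_u=\max_j|y_j|/u_j$. If $C$ has full
column rank, define
\begin{equation}\label{eq:cond}
 \cond(C,u)=\min_{F:\,FC=I}\bigl\|\,|F|\,|C|\,u\,\bigr\|_u\ \ge1 .
\end{equation}
Suppose that $C$ is square and that the solution of $Cz=c$ has no zero
component. Then the componentwise condition number
$\|\,|C^{-1}|(|C||z|+|c|)\|_{|z|}$ lies between $\cond(C,|z|)$ and
$2\cond(C,|z|)$. The infimum of \eqref{eq:cond} over $u$ is the spectral radius
of $|C^{-1}||C|$, which is Bauer's optimally scaled condition number
\cite{Bauer}.

We say that a vector or matrix has \emph{range $R$}, where $R\ge1$, if its
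nonzero entries have moduli in $[e^{-R},e^R]$. The vector $u$ is never an input
to the algorithms below.

\subsection{Consistent systems of full column rank}

\begin{theorem}\label{thm:rect}
Let $Cz=c$. Suppose that $\kappa\ge1$, an integer $k\ge1$, and vectors
$\hat z_0,v_0$ with $|z-\hat z_0|\le v_0$ are given. In $\Ot(\nu\kappa^4k)$
operations one can compute $\hat z$ and $v$ such that, with probability at
least $1-\eta$, both of the following hold.
\begin{enumerate}
\item[(a)] $|z-\hat z|\le v$.
\item[(b)] If $C$ has full column rank, then $\|v\|_u\le2^{-k}\|v_0\|_u$ for
every positive $u$ with $\cond(C,u)\le\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
We perform $k$ sweeps. A sweep starts from an enclosure $|z-\hat z|\le v$ and
sets $Z_0=\sqrt ND_v$. Then $z-\hat z=Z_0a$ with $\|a\|_2\le1$. It applies
\eqref{eq:update} $j=\lceil\log_2(4\sqrt N)\rceil$ times, using
Lemma~\ref{lem:filter} with $\epsilon=1/(2\kappa)$, and obtains
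$Z_1,\dots,Z_j$ and $\hat z'$. Finally it estimates $v'$ with
$\rn(Z_j)\le v'\le2\rn(Z_j)$. Each of these $j+1$ stages is given failure
probability $\eta/(k(j+1))$. Since $j=O(\log(2N))$, the total cost is as
stated. Assume that no stage fails.

We have $z-\hat z'=Z_ja$, so $|z-\hat z'|\le v'$ by \eqref{eq:rn}. This proves
(a) by induction.

For (b), choose $F$ with $FC=I$ and $|F||C|u\le\kappa u$. By \eqref{eq:rn} and
\eqref{eq:filter},
\[
 \rn(Z_t)=\rn(FCZ_t)\le\frac1{2\kappa}|F||C|\rn(Z_{t-1}).
\]
Hence $\|\rn(Z_t)\|_u\le\frac12\|\rn(Z_{t-1})\|_u$, and
\[
 \|v'\|_u\le2\cdot2^{-j}\sqrt N\,\|v\|_u\le\tfrac12\|v\|_u .
\]
The successful event does not depend on $F$ or $u$, so this holds for all of
them at once.
\end{proof}

The minimum in \eqref{eq:cond} ranges over all left inverses. It is therefore
enough that some unknown subset of the equations be componentwise well
conditioned. Further consistent equations, with arbitrary weights, affect the
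bound only through $\nu$.

\subsection{Square systems}

For square matrices the exponent of $\kappa$ can be reduced to one, at the
price of a higher power of $R$. We minimize a convex function of the logarithms
of the scaling factors. Convexity of this kind goes back to Sezginer and
Overton \cite{SO} and is also used in \cite{DET}. The function below is chosen
so that its gradient needs only well conditioned solves, even when the current
scaled matrix is nearly singular.

\begin{lemma}\label{lem:exist}
Let $C\in\R^{N\times N}$ be nonsingular and $\cond(C,u)\le\kappa$. Suppose that
$C$ and $u$ have range $R\ge\log(2N\kappa)$. Then there are positive diagonal
matrices $D_1,D_2$ of range $4R$ such that the singular values of $D_1CD_2$ lie
in $[1/(\sqrt2\kappa),1]$.
\end{lemma}

\begin{proof}
This is a quantitative form of Bauer's argument. Put $g=|C|u$,
$\widetilde C=D_g^{-1}CD_u$ and $P=|\widetilde C||\widetilde C^{-1}|$. Then
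$|\widetilde C|\bfe=\bfe$, $|\widetilde C^{-1}|\bfe\le\kappa\bfe$ and
$P\bfe\le\kappa\bfe$. Define
\[
 w^\top=\bfe^\top\sum_{t\ge0}\left(\frac{P}{2\kappa}\right)^t,\qquad
 h^\top=w^\top|\widetilde C| .
\]
We have $w\ge\bfe$, $h^\top\bfe=w^\top\bfe\le2N$, and
$h^\top|\widetilde C^{-1}|=w^\top P\le2\kappa w^\top$. Since
$\|\widetilde C^{-1}\|_\infty\le\kappa$, every column of $\widetilde C$ has an
entry of modulus at least $1/\kappa$. Thus $h\ge\bfe/\kappa$.

Applying the Cauchy--Schwarz inequality to each row gives, for all $y$,
\[
 \sum_iw_i(\widetilde Cy)_i^2\le\sum_jh_jy_j^2,\qquad
 \sum_jh_j(\widetilde C^{-1}y)_j^2\le2\kappa^2\sum_iw_iy_i^2 .
\]
So $D_1=D_w^{1/2}D_g^{-1}$ and $D_2=D_uD_h^{-1/2}$ give the required singular
values. They have range $4R$, because $w,h,u$ have range $R$ and $g$ has range
$3R$.
\end{proof}

\begin{theorem}\label{thm:square}
Let $C\in\R^{N\times N}$ be nonsingular, and let $\kappa$ and $R$ be given.
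Suppose that $C$ has range $R$ and that $\cond(C,u)\le\kappa$ for some positive
$u$ of range $R$. In $\Ot(\nu\kappa R^4)$ operations one can compute positive
diagonal $D_1,D_2$ such that, with probability at least $1-\eta$, the spectral
condition number of $D_1CD_2$ is at most $8\kappa$. On this event, any system
$Cz=c$ can then be solved with $\|\hat z-z\|_u\le\delta\|z\|_u$, $0<\delta<1$,
in $\Ot(\nu\kappa(R+\log\delta^{-1}))$ operations.
\end{theorem}

\begin{proof}
We may assume $R\ge\log(2N\kappa)$, since enlarging $R$ to this value affects
only logarithmic factors. For $\theta=(\theta',\theta'')$ in the box
$\mathcal B=[-4R,4R]^{2N}$, put
\[
 X=X(\theta)=\exp(D_{\theta'})\,C\exp(D_{\theta''}),
\]
with singular values $\sigma_1\ge\dots\ge\sigma_N$. Let $\theta_*\in\mathcal B$
be the scaling of Lemma~\ref{lem:exist}. We start from
$\theta_0=(-2R\bfe,0)$. There $\sigma_1\le Ne^{-R}\le1$, and comparison with
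$X(\theta_*)$ gives $\sigma_N\ge e^{-16R}/(\sqrt2\kappa)\ge e^{-17R}$.

\emph{The potential.} Choose an even integer $d\ge2$ with $2^d\ge100NRd$ and
$d=O(\log(2NR))$. Put $\alpha=14\kappa^2$ and
\[
 \phi(\lambda)=\frac\lambda8,\qquad
 \psi(\lambda)=\frac1{1+\alpha\lambda},\qquad
 f(\lambda)=\phi(\lambda)^d+d\int_\lambda^\infty\psi(t)^d\,\frac{\mathrm dt}t,
 \qquad \Phi(\theta)=\sum_if(\sigma_i^2).
\]
We always have $1/t\ge\alpha\psi(t)$, and $1/t\le2\alpha\psi(t)$ when
$\alpha t\ge1$. The second term of $f$ is therefore at least $\psi(\lambda)^d$.
It is at most $2\psi(\lambda)^d$ if $\alpha\lambda\ge1$, and at most
$2^{1-d}+d\log(1/(\alpha\lambda))$ otherwise. Consequently
\begin{gather}
 \sum_i\bigl(\phi(\sigma_i^2)^d+\psi(\sigma_i^2)^d\bigr)\le\Phi(\theta),
 \label{eq:low}\\
 \Phi(\theta_*)\le3N8^{-d}\le\tfrac14\,4^{-d},\qquad
 \Phi(\theta_0)\le N(1+34Rd)\le2^d . \label{eq:values}
\end{gather}
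By \eqref{eq:low}, $\Phi\le2^d$ implies $\sigma_1\le4$. Likewise
$\Phi\le2^{-d}$ implies $\sigma_1\le2$ and $\sigma_N\ge1/(4\kappa)$, which is
our goal.

\emph{Convexity.} By the three-lines theorem, $\log\|X(\theta)\|_2$ is convex
in $\theta$. The same argument for compound matrices shows that
$\sum_{i\le j}\log\sigma_i$ is convex for each $j$. For $j=N$ this sum is
affine. Thus, at a convex combination of two points, the vector
$(\log\sigma_i)$ is majorized by the same combination of its values at those
points. The function $s\mapsto f(e^{2s})$ is convex, because
$\lambda f'(\lambda)=d(\phi(\lambda)^d-\psi(\lambda)^d)$ is increasing. The
majorization inequality for convex functions \cite[Chapter II]{Bhatia} now
shows that $\Phi$ is convex.

\emph{Derivatives.} Differentiating $\Phi=\Tr f(XX^\top)=\Tr f(X^\top X)$ gives
\begin{equation}\label{eq:grad}
 \frac{\partial\Phi}{\partial\theta'_i}
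   =2d\bigl[(\phi^d-\psi^d)(XX^\top)\bigr]_{ii},\qquad
 \frac{\partial\Phi}{\partial\theta''_j}
   =2d\bigl[(\phi^d-\psi^d)(X^\top X)\bigr]_{jj}.
\end{equation}
Hence $\|\nabla\Phi\|_1\le4d\Phi$ by \eqref{eq:low}.

Take a direction $h=(h',h'')$ with $\|h\|_\infty\le1$. The derivative of
$H=X^\top X$ along $h$ is
\[
 \dot H=D_{h''}H+HD_{h''}+2X^\top D_{h'}X .
\]
By the polar decomposition of $X$, this is a sum of four terms $H^sEH^{1-s}$
with $s\in\{0,\frac12,1\}$ and $\|E\|_2\le1$. For $Q=\psi(H)$ we have
$\dot Q=-\alpha Q\dot HQ$, and
\[
 \alpha QH^sEH^{1-s}Q
 =Q^{1-s}\bigl[(\alpha HQ)^sE(\alpha HQ)^{1-s}\bigr]Q^s,\qquad
 \|\alpha HQ\|_2\le1 .
\]
So, for both $Q=\phi(H)$ and $Q=\psi(H)$, the derivative of $Q^d$ is a sum of
$4d$ terms $Q^sE'Q^{d-s}$ with $0\le s\le d$ and $\|E'\|_2\le1$. By H\"older's
inequality for Schatten norms, each has trace norm at most $\Tr Q^d$. The same
holds for $XX^\top$. By \eqref{eq:low} and \eqref{eq:grad}, the second
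derivative of $\Phi$ along $h$ is at most $16d^2\Phi$.

On a step with $\|h\|_\infty\le1/(8d)$, the gradient bound shows that $\Phi$
grows by a factor of at most $e^{1/2}<2$. Taylor's theorem therefore gives
\begin{equation}\label{eq:taylor}
 \Phi(\theta+h)\le\Phi(\theta)+\nabla\Phi(\theta)^\top h
 +16d^2\|h\|_\infty^2\,\Phi(\theta).
\end{equation}

\emph{The iteration.} We use conditional gradient steps \cite{FW}. Suppose
that at the current point we have a vector $\hat g$ with
\begin{equation}\label{eq:oracle}
 \|\hat g-\nabla\Phi\|_1\le\frac{\Phi+4^{-d}}{32R}.
\end{equation}
The point $\theta^\circ=-4R\,\mathrm{sign}(\hat g)$ minimizes the inner product
with $\hat g$ over $\mathcal B$. Convexity and \eqref{eq:values} give
\[
 \nabla\Phi^\top(\theta^\circ-\theta)
 \le\Phi(\theta_*)-\Phi+8R\|\hat g-\nabla\Phi\|_1
 \le-\tfrac34\Phi+\tfrac12\,4^{-d}.
\]
Move to $\theta^+=\theta+\mu(\theta^\circ-\theta)\in\mathcal B$, where
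$\mu=(64dR)^{-2}$. The step has $\infty$-norm at most $8R\mu\le1/(8d)$, and the
last term of \eqref{eq:taylor} is at most $\mu\Phi/4$. Thus
\[
 \Phi(\theta^+)-4^{-d}\le(1-\mu/2)\bigl(\Phi(\theta)-4^{-d}\bigr).
\]
All iterates have $\Phi\le2^d$, and $\Phi\le2^{-d}$ holds after a predetermined
number $O(d^3R^2)$ of steps.

\emph{Computing $\hat g$.} At every iterate the spectra of
$I+\alpha X^\top X$ and $I+\alpha XX^\top$ lie in $[1,1+16\alpha]$. Chebyshev
iteration gives a polynomial $\widetilde\psi$ of degree $O(\kappa d)$ with
$|\widetilde\psi-\psi|\le64^{-d}$ on $[0,16]$. On this interval,
$|\widetilde\psi^d-\psi^d|\le2d\,64^{-d}$.

After $\psi$ is replaced by $\widetilde\psi$, the four diagonals in
\eqref{eq:grad} consist of the squared row norms of $\phi^{d/2}$ and
$\widetilde\psi^{d/2}$, evaluated at $XX^\top$ and $X^\top X$. We estimate them
with relative error $1/(128dR)$. The total error in $1$-norm is at most
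\[
 \frac{4d\Phi}{128dR}+16d^2N\,64^{-d}\le\frac{\Phi+4^{-d}}{32R},
\]
which is \eqref{eq:oracle}. With $O(d^2R^2\log(NdR/\eta))$ Gaussian vectors per
step, all steps succeed with probability at least $1-\eta$. Each vector costs
$O(\nu\kappa d^2)$ operations, so the total is $\Ot(\nu\kappa R^4)$.

\emph{Solving.} Write the final matrix as $X=D_1CD_2$ and put $y=D_2^{-1}z$.
Chebyshev iteration for $X^\top Xy=X^\top D_1c$ gives
$\|\hat y-y\|_2\le\delta'\|y\|_2$ in $O(\kappa\log(2/\delta'))$ steps. Since
$D_u^{-1}D_2$ has range $5R$, the vector $\hat z=D_2\hat y$ satisfies
\[
 \|\hat z-z\|_u\le\sqrt N\,e^{10R}\delta'\,\|z\|_u .
\]
Take $\delta'=\delta e^{-10R}/\sqrt N$.
\end{proof}

\subsection{Application to ILS}

From now on $\nu$ is $m+n$ plus the number of nonzero entries of $A$, and $x$
has no zero component. The augmented system of \eqref{eq:ils} is
\[
 Kz=\begin{pmatrix}b\\0\end{pmatrix},\qquad
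 K=\begin{pmatrix}\Sigma_{pq}&A\\A^\top&0\end{pmatrix},\qquad
 z=\begin{pmatrix}\Sigma_{pq}r\\x\end{pmatrix},
\]
and direct multiplication confirms that
\[
 K^{-1}=\begin{pmatrix}\Sigma_{pq}(I-AW)&W^\top\\
 W&-(A^\top\Sigma_{pq}A)^{-1}\end{pmatrix}.
\]
For a positive vector $\bar r\ge|r|$, put $u=(\bar r^\top,|x|^\top)^\top$ and
$\chi(\bar r)=\cond(K,u)$. This is the least $\chi$ for which
\begin{align*}
 |W|(\bar r+|A||x|)+|(A^\top\Sigma_{pq}A)^{-1}|\,|A|^\top\bar r&\le\chi\,|x|,\\
 |I-AW|(\bar r+|A||x|)+|W|^\top|A|^\top\bar r&\le\chi\,\bar r .
\end{align*}
For $\bar r=|r|$, the left sides are within a factor two of the indefinite
versions of the classical componentwise bounds for the changes in $x$ and $r$
\cite{ADR,Bjorck}. Allowing a larger $\bar r$ avoids measuring small or zero
residual components relative to their own size. From \eqref{eq:gamma} and
$|b|\le\bar r+|A||x|$ we get $\kappa_c\le2\chi(\bar r)$.

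\begin{theorem}\label{thm:ils}
Let $\kappa$, $R$ and $0<\delta<1$ be given, and suppose that $x$ has range $R$
and no zero component. With probability at least $1-\eta$, a vector $\hat x$
with $|\hat x-x|\le\delta|x|$ can be computed at the following cost.
\begin{enumerate}
\item[(a)] If $r=0$ and $\kappa_c\le\kappa$, then
$\Ot(\nu\kappa^4(R+\log\delta^{-1}))$ operations suffice.
\item[(b)] If $A$ has range $R$ and $\chi(\bar r)\le\kappa$ for some positive
$\bar r\ge|r|$ of range $R$, which need not be known, then the same bound
holds, and $\Ot(\nu\kappa(R^4+\log\delta^{-1}))$ operations also suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
When $r=0$, formula \eqref{eq:gamma} reads $\gamma=|W|(|A||x|+|b|)$. Since
$WA=I$, we get $\cond(A,|x|)\le\kappa_c$. Apply Theorem~\ref{thm:rect} to
$Ax=b$ with
\[
 \hat z_0=0,\qquad v_0=e^R\bfe,\qquad k=\lceil3R+\log_2\delta^{-1}\rceil .
\]
As $\|v_0\|_{|x|}\le e^{2R}\le2^{3R}$, this proves (a).

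In (b), both $K$ and $u$ have range $R$, and $\|z\|_u=1$. The same application
of Theorem~\ref{thm:rect} to the augmented system gives the first bound.
Theorem~\ref{thm:square} gives the second.
\end{proof}

\subsection{Condition estimations}

Once systems with $K$ can be solved, Indyk's median estimator for $1$-norms
\cite{Indyk} gives all entries of $\gamma$. It therefore gives the mixed and
componentwise condition numbers of \cite{DZ} for every selection of components.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:ils}(b), and for $0<\zeta<1$, one can
compute in $\Ot(\nu\kappa(R^4+\zeta^{-2}R))$ operations a vector $\hat\gamma$
such that $|\hat\gamma-\gamma|\le\zeta\gamma$ with probability at least
$1-\eta$.
\end{corollary}

\begin{proof}
Form $\Delta A$ and $\Delta b$ by multiplying the nonzero entries of $A$ and
$b$ by independent standard Cauchy variables. The derivative of $z$ in this
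direction is
\[
 \dot z=K^{-1}f,\qquad
 f=\begin{pmatrix}\Delta b-\Delta A\,x\\-\Delta A^\top\Sigma_{pq}r\end{pmatrix}.
\]
Its component $\dot x_i$ is a linear combination of the Cauchy variables, with
coefficients of $1$-norm $\gamma_i$. Hence $\dot x_i/\gamma_i$ is standard
Cauchy, and $|\dot x_i|$ has median $\gamma_i$. By Hoeffding's inequality, the
sample medians of $k=O(\zeta^{-2}\log(n/\eta))$ trials all have relative error
at most $\zeta/2$, except with probability $\eta/3$. Except with a further
probability $\eta/3$, all the Cauchy variables have modulus at most
$\Theta=3k\nu/\eta$.

Scale $K$ once by Theorem~\ref{thm:square}, with failure probability $\eta/3$,
and perform all solves with $\delta=\zeta/(8\kappa\Theta)$. Form $\hat f$ from
the computed $\hat z$ in place of $z$. Then $|f|\le2\Theta|K|u$ and
$|\hat f-f|\le\delta\Theta|K|u$, so
\[
 \|K^{-1}\hat f-\dot z\|_u\le\kappa\Theta\delta,\qquad
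 \|K^{-1}\hat f\|_u\le3\kappa\Theta .
\]
The computed $\dot x$ thus has error at most
$4\kappa\Theta\delta|x|=\zeta|x|/2$. Since $|x|\le|W||b|\le\gamma$, the $i$th
sample median changes by at most $\zeta\gamma_i/2$.
\end{proof}

\section{An example}\label{sec:ex}

The following example shows that neither equilibration nor one-sided scaling
can replace the methods above. It is meant only to separate the condition
numbers; this particular system is easy to solve directly.

Let $\ell\ge2$ and $n=4\ell$. Split a vector into blocks $z_i\in\R^2$, indexed
modulo $2\ell$, and define $C$ by $(Cz)_{i+1}=z_{i+1}-S_iz_i$, where
\[
 S_i=E=\begin{pmatrix}1&1\\1&1\end{pmatrix}\quad(0\le i<\ell),\qquad
 S_i=E'=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}\quad(\ell\le i<2\ell).
\]
Every row and column of $C$ has three nonzero entries, all of modulus one. Thus
$C$ is already equilibrated.

Since $EE'=E'E'=0$, a nonzero product of the $S_i$ can contain $E'$ only as its
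leftmost factor, and the Neumann series for $C^{-1}$ terminates. Let
$u_i=4^{\min(i,2\ell-i)}(1,1)^\top$. In $D_u^{-1}CD_u$ the blocks $E$ and $E'$
become $E/4$ and $4E'$, of $\infty$-norms $1/2$ and $8$. This matrix therefore
has $\infty$-norm $9$, and its inverse has $\infty$-norm at most
$1+8\sum_{t\ge0}2^{-t}=17$. Hence $\cond(C,u)\le153$, and $u$ has range
$O(\ell)$.

Take a coordinate $i$ in block $0$ and a coordinate $j$ in block $\ell$. Since
$E^\ell=2^{\ell-1}E$, we have $(C^{-1})_{ji}=2^{\ell-1}$, while
$C_{ii}=C_{jj}=1$. Row scaling preserves $(C^{-1})_{ji}C_{ii}$, and column
scaling preserves $(C^{-1})_{ji}C_{jj}$. So every one-sided scaling has
spectral condition number at least $2^{\ell-1}$.

Now let $C'$ be obtained by exchanging $E$ and $E'$, so that $|C'|=|C|$. The
product
\[
 (C^{-1})_{ji}\,C_{ii}\,(C'^{-1})_{ij}\,C'_{jj}=4^{\ell-1}
\]
is unchanged when the same two-sided scaling is applied to $C$ and $C'$. Any
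scaling determined by the moduli of the entries thus leaves one of the two
matrices with spectral condition number at least $2^{\ell-1}$.

For an ILS problem, take $p=q=n$, $A=(C^\top,\frac12C^\top)^\top$ and $b=Au$.
Then $A^\top\Sigma_{pq}A=\frac34C^\top C$, $x=u$, and
$|W||A|=\frac53|C^{-1}||C|$. Consequently $\kappa_c\le510$, although the normal
equations have spectral condition number at least $4^{\ell-1}$.

\section{Concluding Remarks}\label{sec:con}

We have shown that componentwise well conditioned linear systems can be solved
to componentwise accuracy in nearly linear time, up to powers of the
logarithmic range, without a good scaling being supplied. For ILS the relevant
condition number is $\kappa_c$ when the residual vanishes, and that of the
augmented system in general.

These are complexity results in exact arithmetic. The constants are large, and
we have made neither a rounding error analysis nor numerical experiments. Two
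questions remain open. One is whether $\chi(\bar r)$ can be replaced by
$\kappa_c$ when $r\ne0$. The other is whether a single method can be linear in
both $\kappa$ and $R$.

\end{document}
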